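# Distributed TD(0) with a Shared Seed: A Quadratic Speedup from One-Shot Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot averaging for TD(0) with linear function approximation when the agents may share a random seed. With $N$ independent agents and $T$ steps, the mean squared error is of order $1/(NT)$. We construct a joint law for the agents' random numbers under which it is $\tilde O(1/(NT)^2)$. Each agent still runs ordinary TD(0) on exactly i.i.d. samples, the agents communicate only at the end, and the joint law does not depend on the MDP. The rate is optimal up to logarithms among all methods that call the simulator at uniformly distributed points, however much they communicate. When each agent follows a Markov trajectory instead, the optimal rate of the same scheme is $\tilde\Theta(1/T^2)$, and two agents attain it.

## I. Introduction

A simple way to parallelize policy evaluation is to let $N$ agents simulate the same Markov Decision Process (MDP), run TD(0) for $T$ steps, and average their answers. Liu and Olshevsky [1] showed that this single averaging step divides the variance by $N$.

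Their analysis assumes that the agents sample independently. Agents that run a simulator are free to choose otherwise. Given a common seed, they can correlate their random numbers without exchanging messages, and they can do so in a way that leaves the law of every individual run unchanged. We ask how much this freedom is worth: *what is the best rate of one-shot averaging over all couplings of $N$ ordinary TD(0) runs?*

### A. Related Literature

Linear speedups for TD methods are known with periodic averaging [2], with one-shot averaging [1], [3], and with heterogeneous agents [4], [5]. These works treat independent agents, for which order $1/(NT)$ cannot be improved. Under Markov sampling, the one-shot bound of [3] is $\tilde O(1/(NT)+1/T^2)$.

Coupling parallel chains while preserving their individual laws is the idea of antithetic Markov chain Monte Carlo [6], [7]; see [8] for a recent treatment of Langevin chains. These couplings are drawn afresh at each step. We will see that such couplings cannot beat $1/(N^2T)$ in our problem.

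Another approach replaces random inputs by low-discrepancy ones [9]–[11]. This can give a single learner a squared error of order $1/T^2$, but it changes the law of the run. We will also see that independently randomized copies of such a TD learner cannot beat $1/(NT^2)$.

The closest rate to ours is that of CD-GraB [12], which attains the inverse square of the total number of gradient evaluations in distributed finite-sum optimization. There, a server receives every gradient, averages at every step, and reorders the data according to the gradients it has seen.

Our construction borrows several ideas. These are stacks of random instructions [13], the Gram–Schmidt walk [14], [15], balancing differences of pairs [16], the use of discrepancy algorithms over dyadic intervals [17], and expansion in iterated sums, as in cubature on Wiener space [18].

### B. Our contributions

We show that a shared seed squares the convergence rate of one-shot averaging in the i.i.d. model, and we prove a matching lower bound. To our knowledge, this is the first superlinear speedup for one-shot averaged TD learning.

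It is not enough to spread the pooled samples evenly. Agents that do not communicate have different iterates, so their errors contain products of two or more noise terms. These products must also cancel across agents, for an MDP that is unknown when the coupling is chosen. We cancel them to all orders by balancing a single recursion from which every TD(0) run can be read off.

For Markov trajectories, a simpler coupling removes the $1/(NT)$ term from the bound of [3]. We show that no coupling removes the remaining term.

## II. Preliminaries

Norms are Euclidean or operator norms, and $\|X\|_{L^p}=(E\|X\|^p)^{1/p}$. The letter $C$ denotes a universal constant that may change from line to line.

### A. Markov Decision Processes

Fix a finite MDP with discount factor $\gamma\in(0,1)$ and a policy with transition matrix $P$. A *tuple* is a transition $x=(s,a,s')$ of positive probability, and $r(x)$ is its reward.

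**Assumption 1.** $P$ is irreducible and aperiodic.

Let $\pi$ be the stationary distribution. A *stationary tuple* is one transition made from $s\sim\pi$. Let $t_{\rm mix}$ be the least $t\ge1$ for which any two rows of $P^t$ are within total variation distance $1/2$, and put $\tau=5t_{\rm mix}$. Then
$$\sum_{j\ge0}\max_s\|P^j(s,\cdot)-\pi\|_1\le 4t_{\rm mix}\le\tau-1. \tag{1}$$

### B. Temporal Difference Learning

The value of state $s$ is approximated by $\phi(s)^T\theta$, where $\theta\in\mathbb R^K$.

**Assumption 2.** $\|\phi(s)\|\le1$ for all $s$, and $\sum_s\pi_s\phi(s)\phi(s)^T\succeq\omega\,\mathrm{Id}$ with $\omega>0$.

On observing $x_t=(s,a,s')$, TD(0) performs the update
$$\theta(t+1)=\theta(t)+\alpha_t\big[r(x_t)-(\phi(s)-\gamma\phi(s'))^T\theta(t)\big]\phi(s). \tag{2}$$
Write $A(x)=\phi(s)(\phi(s)-\gamma\phi(s'))^T$, so that $\|A(x)\|\le2$, and let $\bar A$ be its stationary mean. The fixed point $\theta^*$ is the vector for which $\xi(x)=r(x)\phi(s)-A(x)\theta^*$ has stationary mean zero. The error $e(t)=\theta(t)-\theta^*$ satisfies
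$$e(t+1)=e(t)+\alpha_t\big(\xi(x_t)-A(x_t)e(t)\big). \tag{3}$$
All agents start from the same deterministic $\theta(0)$. We set
$$\lambda=(1-\gamma)\omega,\qquad \sigma=\max_x\|\xi(x)\|,\qquad R=\|e(0)\|,\qquad b=\sigma+2R.$$

We need one standard estimate. Let $V=\phi(s)^T\theta$ and $V'=\phi(s')^T\theta$ for a stationary tuple. Then
$$\|\bar A\theta\|^2\le E(V-\gamma V')^2=2\theta^T\bar A\theta-(1-\gamma^2)EV^2 .$$
Hence $Q=\mathrm{Id}-\bar A$ satisfies
$$\|Q\|^2\le1-\lambda. \tag{4}$$

### C. The Distributed Model

A simulator turns a uniform number $U\in[0,1)$ into a tuple. We consider two kinds.

* In the **i.i.d. model**, $G(U)$ is a stationary tuple. The map $G$ is piecewise constant with at most $M$ intervals.
* In the **trajectory model**, $G_s(U)$ is a transition from the agent's current state $s$. The maps $G_s$ are piecewise constant with at most $M$ intervals in total. The initial states are independent, with arbitrary laws.

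Under the usual inverse transform sampling, $M$ is the number of tuples. The agents do not know the intervals.

We take $T\ge2$ and $N$ even; if $N$ is odd, one agent can stay idle. Let $J=\lceil2\log_2(NT)\rceil$. Let $\mathcal I$ be the set of dyadic subintervals of $[0,1)$ longer than $2^{-J}$, and call those of length $2^{-J}$ *cells*. For each $I\in\mathcal I$, agent $v$ holds a stack of signs $\varepsilon_v(I,1),\dots,\varepsilon_v(I,T)$. In the trajectory model it holds a separate family of stacks for each state.

> **Algorithm 1: Parallel TD(0) with a shared seed**
>
> For $t=0,\dots,T-1$, each agent $v$ does the following.
> 1. Set $I=[0,1)$.
> 2. Repeat $J$ times: take the next unused sign from stack $I$ (of the current state, in the trajectory model). Replace $I$ by its left half if the sign is $+1$, and by its right half otherwise.
> 3. Draw $U_v(t)$ uniformly from the resulting cell, using private randomness.
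> 4. Call the simulator at $U_v(t)$ and update $\theta_v$ by (2).
>
> Return $\bar\theta(T)=\frac1N\sum_v\theta_v(T)$.

The signs are drawn in advance, and we always take $\varepsilon_{2i}=-\varepsilon_{2i-1}$. Thus two partners turn in opposite directions on their $k$-th visits to an interval, although these visits usually occur at different times. We use two joint laws.

* For **mirrored** signs, all signs of the odd-numbered agents are independent and fair.
* For **balanced** signs, different pairs are also correlated, as specified in Section IV-A. This law depends only on $N$, $T$ and the step-sizes.

In both cases the signs of any one agent are independent and fair. Since no sign is used twice by an agent, its numbers $U_v(0),U_v(1),\dots$ are i.i.d. uniform. *Each agent, viewed alone, performs an ordinary TD(0) run.*

## III. Convergence Analyses of Our Method

We use the linearly decaying step-sizes
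$$\alpha_t=\alpha(1-t/T),\qquad 1/T\le\alpha\le1/\sqrt T. \tag{5}$$

**Theorem 1.** *Suppose Assumptions 1–2 hold and the step-sizes are given by (5).*

*(a) In the i.i.d. model with balanced signs, if $16MJ^3\alpha^2T\le\lambda$, then*
$$E\|\bar\theta(T)-\theta^*\|^2\le e^{-\lambda\alpha T/2}R^2+\frac{Cb^2M^2J^4}{\lambda^3}\cdot\frac{\alpha^4T^2}{N^2}.$$

*(b) In the trajectory model with mirrored signs, if $\tau\alpha\sqrt T\le1/12$, then*
$$E\|\bar\theta(T)-\theta^*\|^2\le 3e^{-\lambda\alpha T/2}R^2+Cb^2\tau^4\Big(1+\frac{M^2J^3}{N}\Big)\alpha^4T^2.$$

*(c) In both settings, and without the conditions in (a) and (b), any square-integrable functions $F_v$ of the individual runs satisfy $\operatorname{Var}(\sum_vF_v)\le4\sum_v\operatorname{Var}(F_v)$.*

To read off the rates, take $\alpha=4\log(NT)/(\lambda T)$. Part (a) then gives
$$E\|\bar\theta(T)-\theta^*\|^2\le\frac{Cb^2M^2\log^8(NT)}{\lambda^7\,(NT)^2}\qquad\text{whenever}\quad T\ge\frac{CM\log^5(NT)}{\lambda^3}.$$
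For a fixed MDP, this allows $\log N$ to be of order $T^{1/5}$. Part (b) gives $\tilde O(1/T^2)$, already for $N=2$. The combination of the $D$-norm and the Dirichlet seminorm studied in [1] equals $e^T\bar Ae\le2\|e\|^2$, so it obeys the same bounds.

*In the i.i.d. model, the time to reach mean squared error $\epsilon$ therefore falls from order $1/(N\epsilon)$ to $\tilde O(1+1/(N\sqrt\epsilon))$.*

These bounds depend on $M$, so they improve on independent sampling only when the budget is large compared with the size of the simulator. Part (c) covers the remaining regime. The coupling does not change the mean, so the mean squared error is never more than four times that of independent agents.

The next theorem shows that the exponents of $N$ and $T$ are optimal.

**Theorem 2.** *Each of the following bounds holds on some MDP with two states, one feature, $|r|\le1$, $\omega\ge1/2$ and $M\le4$.*

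*(a) In the i.i.d. model, consider any method that accesses the MDP through $NT$ simulator calls, each at a uniformly distributed point. Arbitrary communication is allowed. Its mean squared error is at least $1/\big(288(1-\gamma)^2N^2T^2\big)$.*

*(b) In the i.i.d. model, suppose the uniform numbers $U_v(t)$ are drawn in advance and split into independent blocks of at most $\beta$ numbers. Then one-shot averaged TD(0), started at $0$ with any deterministic step-sizes, has mean squared error at least $1/\big(96(1-\gamma)^2\beta NT\big)$.*

*(c) In the trajectory model with the step-sizes of Theorem 1(b), every coupling of any number of TD(0) runs has $E\|\bar\theta(T)-\theta^*\|^2\ge1/(800T)^2$.*

In part (b), independent sampling is the case $\beta=1$. Step-by-step antithetic sampling is $\beta=N$, and giving each agent its own randomized low-discrepancy stream is $\beta=T$. The rate in Theorem 1(a) thus requires dependence across both time and agents.

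**Cost of the coupling.** Mirrored signs cost $J$ counter updates per step. Balanced signs are much more expensive to generate, and we have not tried to optimize this. They can be tabulated once for given $(N,T,\alpha)$, before the MDP is known. In both cases the final average is the only communication during the algorithm.

## IV. Proof of our main result

Let $h_I$ equal $+1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. For a function $f$ on $[0,1)$, let $\tilde f$ be obtained by averaging $f$ over each cell. Its Haar expansion is
$$\tilde f=\int f+\sum_{I\in\mathcal I}f_Ih_I,\qquad f_I=\frac1{|I|}\int fh_I,\qquad\|f_I\|\le\sup\|f\|. \tag{6}$$
Call $I$ *active* if $G$ is not constant on it. There are at most $M$ active intervals of each length, and so at most $MJ$ in all. If $f$ is a function of $G(u)$, then $f_I=0$ for inactive $I$, and $\tilde f=f$ outside a set of measure $M2^{-J}$. In the trajectory model, the same statements hold for pairs $(s,I)$.

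Let $B_t=\mathrm{Id}-\alpha_t\bar A=(1-\alpha_t)\mathrm{Id}+\alpha_tQ$, and let $\hat e(t)=B_{t-1}\cdots B_0e(0)$ be the noiseless error. By (4), $\|B_t\|\le1-\alpha_t\lambda/2$. Since $\sum_t\alpha_t\ge\alpha T/2$,
$$\|\hat e(t)\|\le R,\qquad\|\hat e(T)\|^2\le e^{-\lambda\alpha T/2}R^2. \tag{7}$$

We use two known results. The first is the covariance bound for the Gram–Schmidt Walk design with robustness parameter $1/2$.

**Lemma 1** ([15])**.** *For any $\chi_1,\dots,\chi_n$ in the unit ball of a Euclidean space, there is a random $z\in\{\pm1\}^n$ with $Ez=0$ such that, for all vectors $a$ and scalars $c_i$,*
$$E\Big\langle a,\sum_iz_i\chi_i\Big\rangle^2\le2\|a\|^2,\qquad E\Big(\sum_iz_ic_i\Big)^2\le2\sum_ic_i^2.$$

**Lemma 2** ([19])**.** *Martingale differences $X_i$ in a Euclidean space satisfy $\|\sum_iX_i\|_{L^p}^2\le(p-1)\sum_i\|X_i\|_{L^p}^2$ for $p\ge2$.*

The statement in [19] is scalar. The vector form follows by taking inner products with an independent standard Gaussian vector.

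Our next lemma controls how far apart the agents' $k$-th visits to a stack can be. Fix a stack and a set of agents. Let $n_v(t)$ count the visits of agent $v$ at times $0,\dots,t$. Let $t_v(k)$ be the time of its $k$-th visit, with $t_v(k)=T$ if there is none.

**Lemma 3.** *Let $q>0$ and $\kappa\ge1$. Suppose that for each $t<T$,*
$$\max_v|n_v(t)-q(t+1)|\le W_t+W_t',$$
*where $W_t,W_t'\ge0$, $EW_t^2\le\kappa qT$ and $EW_t'\le\kappa$. Then*
$$E\sum_{k=1}^T\max_{v,v'}\big(t_v(k)-t_{v'}(k)\big)^2\le C\kappa T^2\log T.$$

*Proof.* Let $n^+=\max_vn_v$ and $n^-=\min_vn_v$. The spread $\max_vt_v(k)-\min_vt_v(k)$ is the number of $t<T$ with $n^-(t)<k\le n^+(t)$. Squaring and summing over $k$ gives at most
$$2\sum_{t\le u<T}\big(n^+(t)-n^-(u)\big)_+ .$$
Each term with $t=u$ is at most $T$. For $t<u$, the term is at most
$$\big(W_t+W_u-q(u-t)\big)_++W'_t+W'_u .$$
Since $(y-c)_+\le y^2/(4c)$ for $c>0$, its expectation is at most $\kappa T/(u-t)+2\kappa$. Summing proves the lemma. ∎

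The bound does not depend on the visit rate $q$, which lets us treat all dyadic scales alike.

### A. The balanced signs

**A universal recursion.** A *word* is a possibly empty string of letters from $\{0\}\cup\mathcal I$, followed by one of two end symbols, $\circ$ or $*$. Its *order* is its number of letters from $\mathcal I$. Let $\mathcal H$ be the inner product space with the words as an orthonormal basis; only finitely many words will occur in the construction. For $\psi\in\mathcal H$, let $\psi^{(m)}$ be its component of order $m$.

Let $L_c$ prepend the letter $c$. These maps are isometries with mutually orthogonal ranges. Given an array of inputs $y=(y_I(t))$, define
$$\mathbf B_t=(1-\alpha_t)\mathrm{Id}+\alpha_tL_0,\qquad Y_t=\sum_Iy_I(t)L_I,$$
$$\Psi_0=\circ,\qquad\Psi_{t+1}=\mathbf B_t\Psi_t+\alpha_tY_t(\Psi_t+*). \tag{8}$$
The operator $\mathbf B_t$ preserves order and satisfies $\|\mathbf B_t\|\le1$ and $\|\mathbf B_t-\mathrm{Id}\|\le2\alpha$. The operator $Y_t$ raises order by one.

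The vector $\Psi_T$ is affine in each single input $y_I(t)$. Its derivative with respect to that input is $Z_T$, where
$$Z_{t+1}=\alpha_tL_I(\Psi_t+*),\qquad Z_{u+1}=\mathbf B_uZ_u+\alpha_uY_uZ_u\quad(u>t). \tag{9}$$
Every word occurring in $Z_T$ contains the letter $I$.

**Drawing the signs.** Order $\mathcal I$ by decreasing length, breaking ties arbitrarily. For each $I$ in turn and for $k=1,\dots,T$, *stage* $(I,k)$ draws the signs $\varepsilon_v(I,k)$ of all agents.

Let $y^{v,I,t}$ be the array whose $(I',u)$ entry is $h_{I'}(U_v(u))$ if $I'$ precedes $I$, or if $I'=I$ and $u<t$. Its other entries are zero. Let $\Gamma_v(I,t)$ be the derivative (9) at this array, and put $\Gamma_v(I,T)=0$.

Before stage $(I,k)$, the stacks of all intervals strictly containing $I$ are complete. Hence the time $t_v=t_v(k)$ of agent $v$'s $k$-th visit to $I$ is already determined, and so is the array $y^{v,I,t_v}$. If $t_v<T$, the stage changes one entry of this array from $0$ to $\varepsilon_v(I,k)$. In all cases it changes that agent's $\Psi_T$ by $\varepsilon_v(I,k)\Gamma_v(I,t_v)$.

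For $i\le N/2$, with the convention $0/0=0$, put
$$\Delta_i=\Gamma_{2i-1}(I,t_{2i-1})-\Gamma_{2i}(I,t_{2i}),\qquad\nu_m(I,k)=\max_i\|\Delta_i^{(m)}\|,\qquad\chi_i=\sum_{m\ge1}\frac{\Delta_i^{(m)}}{2^{m/2}\nu_m(I,k)}.$$
Then $\|\chi_i\|\le1$. Draw $z$ according to Lemma 1, and set $\varepsilon_{2i-1}(I,k)=z_i$ and $\varepsilon_{2i}(I,k)=-z_i$.

Nothing in this construction refers to the MDP. Each sign is fair given all earlier stages, so the signs of any one agent are independent and fair, as claimed.

**Lemma 4.** *Let $\rho=\alpha J\sqrt T$. For every $I\in\mathcal I$,*
$$\sum_kE\,\nu_1(I,k)^2\le CJ^2\alpha^4T^2,\qquad\sum_kE\,\nu_m(I,k)^2\le16m^2\alpha^2T\rho^{2m-2}\quad(m\ge2).$$

*Proof.* The component $\Gamma_v(I,t)^{(1)}$ is the deterministic vector
$$d(t)=\alpha_t\mathbf B_{T-1}\cdots\mathbf B_{t+1}L_I\big(\Psi_t^{(0)}+*\big),\qquad d(T)=0,$$
where $\Psi_t^{(0)}=\mathbf B_{t-1}\cdots\mathbf B_0\Psi_0$. Since $|\alpha_{t+1}-\alpha_t|=\alpha/T\le\alpha^2$ and $\|\mathbf B_t-\mathrm{Id}\|\le2\alpha$, we have $\|d(t+1)-d(t)\|\le7\alpha^2$. This includes $t=T-1$, because the step-size decays to zero. Therefore
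$$\nu_1(I,k)\le7\alpha^2\max_{v,v'}|t_v(k)-t_{v'}(k)|.$$

Each $n_v(t)$ is binomial with success probability $q=|I|$. Define $X\ge0$ by
$$\max_v|n_v(t)-q(t+1)|=\sqrt{2qTX}+X.$$
Bernstein's inequality and a union bound give $\Pr(X>x)\le2Ne^{-x}$, so $EX\le1+\log(2N)$. Lemma 3 applies with $\kappa=CJ$ and proves the first bound.

For the second bound, fix deterministic $v,I,t$. At the array $y^{v,I,t}$, the operator $Y_u$ is a mean-zero function of $U_v(u)$. It satisfies $\|Y_u\|\le\sqrt J$, since only $J$ intervals of $\mathcal I$ contain $U_v(u)$. For $m\ge1$,
$$\Psi_u^{(m)}=\sum_{j<u}\alpha_j\mathbf B_{u-1}\cdots\mathbf B_{j+1}Y_j(\Psi_j+*)^{(m-1)}$$
is a sum of martingale differences. We have $\|(\Psi_j+*)^{(0)}\|\le\sqrt2$, so Lemma 2 with $p=J$ gives, by induction,
$$\|(\Psi_u+*)^{(m)}\|_{L^J}\le\sqrt2\rho^m .$$
The same argument applied to (9) gives
$$\max_u\|Z_u^{(m)}\|_{L^J}\le\sqrt2\alpha\rho^{m-1}+\rho\max_u\|Z_u^{(m-1)}\|_{L^J}.$$
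Since $Z_u^{(0)}=0$, we obtain $\|\Gamma_v(I,t)^{(m)}\|_{L^J}\le\sqrt2\,m\alpha\rho^{m-1}$.

To handle the random visit times, we take a maximum over all agents and times:
$$E\max_{v,t}\|\Gamma_v(I,t)^{(m)}\|^2\le(NT)^{2/J}\cdot2m^2\alpha^2\rho^{2m-2}\le4m^2\alpha^2\rho^{2m-2}.$$
For each of the $T$ values of $k$, $\nu_m(I,k)^2$ is at most four times this maximum. ∎

### B. Proof of Theorem 1

**Proof of part (a).** Regard $A$ and $\xi$ as functions of $u$ through $G$, with Haar coefficients $A_I$ and $\xi_I$. Let $\tilde e_v(t)$ solve (3) with the cell averages $\tilde A(U_v(t))$ and $\tilde\xi(U_v(t))$ as coefficients.

*Step 1: reading TD(0) from the universal recursion.* Define a linear map $\Lambda:\mathcal H\to\mathbb R^K$ on words $\mathsf w$ by
$$\Lambda(\circ)=e(0),\qquad\Lambda(*)=0,\qquad\Lambda(I*)=\xi_I,$$
$$\Lambda(0\mathsf w)=Q\Lambda(\mathsf w),\qquad\Lambda(I\mathsf w)=-A_I\Lambda(\mathsf w)\ \text{ if }\mathsf w\ne*.$$
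The bare word $*$ never occurs in $\Psi_t$, so (8) gives
$$\Lambda\Psi_{t+1}=B_t\Lambda\Psi_t+\alpha_t\sum_Iy_I(t)\big(\xi_I-A_I\Lambda\Psi_t\big).$$
Thus $\Lambda\Psi_T=\hat e(T)$ at the zero array. By (6), $\Lambda\Psi_T=\tilde e_v(T)$ at the full array $y_I(t)=h_I(U_v(t))$. Telescoping over the stages,
$$\sum_v\big(\tilde e_v(T)-\hat e(T)\big)=\sum_{(I,k)}\Lambda\sum_iz_i\Delta_i. \tag{10}$$
The terms on the right are martingale differences with respect to the stages.

*Step 2: the size of $\Lambda$.* Let $S_{I,m}$ be the sum of $\|\Lambda(\mathsf w)\|^2$ over words of order $m$ that contain $I$. Words with an inactive letter contribute zero.

Fix a sequence of $m$ active letters and sum over all ways of inserting zeros, using $\|A_I\|\le2$, $\|\xi_I\|\le\sigma$ and (4). Words ending in $\circ$ have $m+1$ places for zeros and contribute at most $4^m\lambda^{-m-1}R^2$. Words ending in $*$ contribute only if no zero immediately precedes $*$, for a total of at most $4^{m-1}\lambda^{-m}\sigma^2$. At most $m(MJ)^{m-1}$ active sequences contain $I$. Hence $S_{I,m}=0$ for inactive $I$, and otherwise
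$$S_{I,m}\le m(MJ)^{m-1}(4/\lambda)^m\,b^2/\lambda. \tag{11}$$

*Step 3: the variance.* At stage $(I,k)$ we have $\Lambda\Delta_i=\Lambda'\chi_i$, where $\Lambda'$ equals $2^{m/2}\nu_m(I,k)\Lambda$ on words of order $m$ containing $I$, and vanishes on words not containing $I$. Applying Lemma 1 to each row of $\Lambda'$,
$$E\Big[\big\|\Lambda\textstyle\sum_iz_i\Delta_i\big\|^2\,\Big|\,\text{earlier stages}\Big]\le2\sum_{m\ge1}2^m\nu_m(I,k)^2S_{I,m}.$$
Sum over $k$ and over the at most $MJ$ active intervals. By (11) and Lemma 4, the second moment of (10) is at most
$$\frac{Cb^2}{\lambda}\bigg[\frac{MJ^3\alpha^4T^2}{\lambda}+\alpha^2T\sum_{m\ge2}m^3\Big(\frac{8MJ}{\lambda}\Big)^m\rho^{2m-2}\bigg].$$
The hypothesis says that $8MJ\rho^2/\lambda\le1/2$, so the series is at most a constant times its first term. Therefore
$$E\Big\|\sum_v\big(\tilde e_v(T)-\hat e(T)\big)\Big\|^2\le\frac{Cb^2M^2J^4\alpha^4T^2}{\lambda^3}. \tag{12}$$

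*Step 4: the private randomness.* Given all signs, the numbers $U_v(t)$ are independent and uniform on their cells. Moreover, $e_v(T)$ is affine in the coefficients used at each step. So the differences $e_v'(T)=e_v(T)-\tilde e_v(T)$ are conditionally independent and centered. Since (10) also has mean zero,
$$E\|\bar\theta(T)-\theta^*\|^2=\|\hat e(T)\|^2+\frac1{N^2}E\Big\|\sum_v\big(\tilde e_v(T)-\hat e(T)\big)\Big\|^2+\frac1NE\|e_1'(T)\|^2. \tag{13}$$

It remains to bound the last term, and we drop the agent index. From (3),
$$E\|e(t+1)\|^2\le(1+8\alpha^2)E\|e(t)\|^2+2\alpha^2\sigma^2 .$$
As $\alpha^2T\le1$, this gives $E\|e(t)\|^2\le Cb^2$. Next,
$$e'(t+1)=B_te'(t)+\alpha_t\big[(\bar A-\tilde A)e'(t)+(\xi-\tilde\xi)-(A-\tilde A)e(t)\big],$$
with the coefficients evaluated at $U(t)$. The bracket is centered given the agent's past, and its last two terms vanish unless $U(t)$ lies in a fixed set of measure at most $M2^{-J}$. Hence
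$$E\|e'(t+1)\|^2\le(1+8\alpha^2)E\|e'(t)\|^2+C\alpha^2M2^{-J}b^2.$$
Using $2^{-J}\le(NT)^{-2}$ and $\alpha T\ge1$, we get $E\|e'(T)\|^2\le Cb^2M\alpha^4T^2/N^2$. Substituting this, (7) and (12) into (13) proves part (a).

**Proof of part (b).** Put $\eta=\tau\alpha\sqrt T\le1/12$.

*Step 1: linearizing one run.* We use the Poisson equation, as in [20]. Define
$$g(x;e)=\xi(x)-(A(x)-\bar A)e,\qquad H(s;e)=\sum_{j\ge0}E[g(x_j;e)\mid s_0=s],$$
$$\zeta(x;e)=g(x;e)+H(s';e)-H(s;e).$$
By (1), $\|H(s;e)\|\le(\tau-1)(\sigma+2\|e\|)$, and $H$ is $2(\tau-1)$-Lipschitz in $e$. Thus $\|\zeta(x;e)\|\le2\tau(\sigma+2\|e\|)$, and $\zeta$ is $4\tau$-Lipschitz in $e$. Also $E[\zeta(x;e)\mid s]=0$.

Fix $\ell\le T$ and let $w_t=\alpha_tB_{\ell-1}\cdots B_{t+1}$ for $t<\ell$. These matrices have norm at most $\alpha$, and consecutive ones differ by at most $3\alpha^2$. Unrolling (3),
$$\begin{aligned}e(\ell)-\hat e(\ell)={}&\sum_{t<\ell}w_t\zeta(x_t;e(t))+\sum_{t<\ell}w_t\big[H(s_t;e(t))-H(s_{t+1};e(t+1))\big]\\&+\sum_{t<\ell}w_t\big[H(s_{t+1};e(t+1))-H(s_{t+1};e(t))\big].\end{aligned}$$
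Let $b_1=\sigma+2\max_{t\le T}\|e(t)\|_{L^2}$. We bound the three sums in $L^2$.

* The first is a martingale, and is at most $2\eta b_1$.
* By summation by parts, the second is at most $\tau b_1(2\alpha+3\alpha^2T)\le5\eta^2b_1$.
* Since $\|e(t+1)-e(t)\|_{L^2}\le\alpha b_1$, the third is at most $2\eta^2b_1$.

The total is at most $3\eta b_1$, so $b_1\le b+6\eta b_1$. It follows that $b_1\le2b$ and
$$\|e(\ell)-\hat e(\ell)\|_{L^2}\le6\eta b\qquad(\ell\le T). \tag{14}$$

Now take $\ell=T$ and replace $e(t)$ by $\hat e(t)$ in the first sum. The difference is a martingale, with $L^2$ norm at most $24\eta^2b$ by (14). Writing $f_t(x)=w_t\zeta(x;\hat e(t))$, we conclude that
$$\Big\|e(T)-\hat e(T)-\sum_{t<T}f_t(x_t)\Big\|_{L^2}\le38\eta^2b. \tag{15}$$
Set $f_T=0$. The functions $f_t$ are deterministic. From $\|\hat e(t+1)-\hat e(t)\|\le2\alpha R$ and $\|w_{T-1}\|\le\alpha^2$, we obtain for all $t<T$
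$$\|f_t(x)\|\le2\tau\alpha b,\qquad\|f_{t+1}(x)-f_t(x)\|\le10\tau\alpha^2b. \tag{16}$$

*Step 2: cancellation in a pair.* For each $s$, the function $u\mapsto f_t(G_s(u))$ has mean zero. Let $f_{t,s,I}$ be its Haar coefficients. Replacing these functions by their cell averages changes $\sum_tf_t(x_t)$ by a martingale with second moment at most
$$16\tau^2\alpha^2b^2\,TM2^{-J}\le16\tau^2b^2M\alpha^4T^2.$$
After this replacement, the sums of agents 1 and 2 add up to
$$\sum_{(s,I)\text{ active}}\ \sum_{k=1}^T\varepsilon_1(s,I,k)\big[f_{t_1(k),s,I}-f_{t_2(k),s,I}\big], \tag{17}$$
where the visit times refer to stack $(s,I)$. A visit that never occurs contributes $f_T=0$.

Fix $(s,I)$. Both $t_1(k)$ and $t_2(k)$ are determined by the initial states, the private randomness, the other stacks, and the first $k-1$ signs of this stack. The terms of the inner sum in (17) are therefore orthogonal. By (16), that sum has second moment at most
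$$100\tau^2\alpha^4b^2\;E\sum_k\big(t_1(k)-t_2(k)\big)^2.$$

We apply Lemma 3 with $q=\pi_s|I|$. Along a stationary trajectory, visit indicators at lag $j\ge1$ have covariance at most $q\max_{s'}\|P^{j-1}(s',\cdot)-\pi\|_1$. By (1), the visit count has variance at most $2\tau qT$. A trajectory with any initial law can be coupled to a stationary one so that they merge with probability at least $1/2$ in each block of $t_{\rm mix}$ steps. Their counts then differ by at most $\tau$ in expectation. Doing this for each of the two agents verifies the hypothesis of Lemma 3 with $\kappa=4\tau$.

By the triangle inequality over at most $MJ$ active stacks, (17) has second moment at most $CM^2J^3\tau^3b^2\alpha^4T^2$. The same bound then holds before the replacement by cell averages. The $N/2$ pair sums are independent and centered, so together they contribute at most $CM^2J^3\tau^3b^2\alpha^4T^2/N$ to the second moment of the network average. Combining this with (7) and (15) proves part (b).

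**Proof of part (c).** For mirrored signs the pairs are independent, and the claim holds with the factor $2$.

For balanced signs, consider the Doob martingale of $F_v$ along the stages. Given any initial segment of stages, agent $v$'s remaining signs are independent and fair. The conditional expectation of $F_v$ therefore depends only on that agent's own signs. Its increment at stage $(I,k)$ is $\varepsilon_v(I,k)c_v$, with $c_v$ determined by earlier stages.

The increment of $\sum_vF_v$ is then $\sum_iz_i(c_{2i-1}-c_{2i})$. By Lemma 1, its conditional second moment is at most $4\sum_vc_v^2$. Given all signs, the $F_v$ are independent, so the remaining variances add. Summing completes the proof. ∎

## V. Proof of the lower bounds

For parts (a) and (b) of Theorem 2, take states $\{1,2\}$, one action, and $\phi\equiv1$. From either state, the chain moves to state 2 with probability $p$, and the reward is $\mathbf 1\{s'=2\}$. Then $\theta^*=p/(1-\gamma)$.

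The simulator $G_p$ has breakpoints $p^2<p<2p-p^2$. On its four intervals it returns $(s,s')=(2,2),(1,2),(2,1),(1,1)$, in that order. In particular, the reward is $\mathbf 1\{U<p\}$.

**Proof of part (a).** Let $p=1/2$ and $p'=p+1/(6NT)$. The breakpoints increase with $p$ and sum to $3p$, so $G_p$ and $G_{p'}$ differ on a set of measure at most $1/(2NT)$.

Run the method on both MDPs with the same internal randomness. With probability at least $1/2$, no call of the first run lands in this set, and then the outputs coincide. On this event the two squared errors sum to at least $\delta^2/2$, where $\delta=(p'-p)/(1-\gamma)$. One of the two mean squared errors is therefore at least $\delta^2/8$.

**Proof of part (b).** The output has the form
$$\bar\theta(T)=\frac1N\sum_{v,t}w_t\mathbf 1\{U_v(t)<p\},\qquad\sum_tw_t=\frac{1-\Pi}{1-\gamma},$$
where $\Pi=\prod_t(1-\alpha_t(1-\gamma))$ and the weights do not depend on $p$. The squared bias integrates over $p\in(0,1)$ to $\Pi^2/(3(1-\gamma)^2)$.

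Suppose block $j$ contains $\beta_j$ numbers, whose weights $w_t/N$ sum to $W_j$. Its contribution has mean $pW_j$. As a function of $p$, that contribution is a step function with at most $\beta_j+1$ pieces. On a piece of length $\ell$, the squared $L^2$ distance from any constant to $pW_j$ is at least $W_j^2\ell^3/12$. The variance of the block therefore integrates to at least
$$\frac{W_j^2}{12(\beta_j+1)^2}\ge\frac{W_j^2}{48\beta_j^2}.$$
By independence, Cauchy–Schwarz and $\sum_j\beta_j^2\le\beta NT$, the total variance integrates to at least $(\sum_jW_j)^2/(48\beta NT)$. Since $\Pi^2+(1-\Pi)^2\ge1/2$, the claimed bound holds on average over $p$, and hence for some $p$.

**Proof of part (c).** A coupling cannot change the mean, so it suffices to bound the bias of one run. Let the states be i.i.d. uniform on $\{1,2\}$, with $\phi(1)=0$, $\phi(2)=1$, reward $\phi(s')-1/2$, and $\theta(0)=0$. Then $\theta^*=0$, $b=1/2$ and $\bar A=(2-\gamma)/4\in[1/4,1/2]$.

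Put $a_t=E\theta(t)$ and $c_t=E[(\phi(s_t)-\frac12)\theta(t)]$. Taking expectations in (2) gives
$$a_{t+1}=(1-\alpha_t\bar A)a_t-2\bar A\alpha_tc_t,\qquad c_{t+1}=\alpha_t\Big(\frac18+\frac\gamma4E[\phi(s_t)\theta(t)]\Big).$$
By (14), $\|\theta(t)\|_{L^2}\le1/4$. Hence $c_t\ge\alpha_t/16$ for $t\ge1$, while $c_0=0$. With $w_t=\alpha_t\prod_{t<u<T}(1-\alpha_u\bar A)\le\alpha_t$,
$$-a_T=2\bar A\sum_{t\ge1}w_tc_t\ge\frac1{32}\sum_{t\ge1}w_t^2\ge\frac1{32T}\Big(\sum_{t\ge1}w_t\Big)^2.$$
Finally, $\sum_{t\ge1}\alpha_t\ge1/4$, so $\sum_{t\ge1}w_t\ge(1-e^{-\bar A/4})/\bar A\ge1/5$. This gives $|a_T|\ge1/(800T)$. ∎

## VI. Conclusion

The linear speedup of one-shot averaged TD(0) is a limit only for independent agents. With a shared seed, $N$ ordinary i.i.d. runs and one average give mean squared error $\tilde\Theta(1/(NT)^2)$, and further communication cannot improve either exponent. Along Markov trajectories, two agents already reach the order of the squared bias.

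Our bounds are sharp in $N$ and $T$ up to logarithms, but we do not claim that the dependence on $M$ or $\lambda$ is optimal. It also remains open whether the rate $1/(NT)^2$ can be attained with signs as cheap to generate as the mirrored ones.
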